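# LIMITS OF GREEDY SPARSE REPRESENTATION ALGORITHMS ON VERY OVERCOMPLETE GAUSSIAN DICTIONARIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many measurements the best greedy algorithm needs to recover $s$-sparse signals on a real $M\times N$ Gaussian dictionary, when $s$ and $N/s$ tend to infinity. The algorithm may rank atoms by any score computed from the signal and the atoms already selected. With $s(N/s)^{o(1)}$ selections, we show that the threshold for recovering all signals is $M\sim 2e\,s\log(N/s)$, the Donoho–Tanner value for $\ell_1$ minimization. No greedy algorithm goes below it, and a General MP algorithm reaches it. For $s(N/s)^{\beta+o(1)}$ selections with $0<\beta<1$, we give an explicit lower bound whose constant decreases from $2e$ to $2/\log 2$. That bound is attained, with unrestricted computation, when $s=o(\log N)$. We prove the corresponding results for the recovery of a fixed signal.

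***Index Terms*—** Sparsity, Compressed sensing, Greedy algorithms, Basis Pursuit, Phase transitions, Lower bounds

## 1. INTRODUCTION

Sparse representations are usually computed by $\ell_1$ minimization or by a greedy algorithm such as Orthogonal Matching Pursuit (OMP). Mailhé, Sturm and Plumbley [1] studied recovery properties shared by the whole General MP class of greedy algorithms [2]. They ended with two directions: allowing an algorithm to select some wrong atoms, and relating the greedy class to $\ell_1$ minimization.

This paper joins those two questions. If any residual update, any selection score and many wrong atoms are allowed, can a greedy algorithm beat $\ell_1$ minimization? How many wrong atoms would that take? We work with Gaussian dictionaries, with $s\to\infty$ and $N/s\to\infty$. For $0\le\beta<1$, let

$$h_\beta(z)=z\log\frac1z+(1-z)\log\frac1{1-\beta z},$$

$$F_{\rm str}(\beta)=\max_{0\le z\le1}h_\beta(z),\qquad F_{\rm wk}(\beta)=\lim_{z\to1}\frac{h_\beta(z)}{1-z}=1+\log\frac1{1-\beta}.$$

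Our main result is that a greedy algorithm making $s(N/s)^{\beta+o(1)}$ selections needs

$$M\ge\Big(\frac{2}{F_{\rm str}(\beta)}-o(1)\Big)\,s\log\frac Ns$$

to recover all $s$-sparse signals. For the worst signal fixed before the dictionary is drawn, $F_{\rm wk}$ replaces $F_{\rm str}$. Both bounds are sharp for $\beta=0$. For $\beta>0$ we prove that they are sharp when $s=o(\log N)$.

| $\beta$ | $0$ | $1/4$ | $1/2$ | $3/4$ | $\to1$ |
|---|---|---|---|---|---|
| $2/F_{\rm str}$ | $2e\approx5.44$ | $4.65$ | $3.99$ | $3.41$ | $2/\log2\approx2.89$ |
| $2/F_{\rm wk}$ | $2$ | $1.55$ | $1.18$ | $0.84$ | $0$ |

The values $2e$ and $2$ are the Donoho–Tanner constants of $\ell_1$ minimization. They are therefore limits of greedy selection itself.

Section 2 recalls earlier work, Section 3 collects ancillary results, and Section 4 proves the main theorems.

## 2. STATE OF THE ART

The dictionary $\Phi=(\varphi_n)_{1\le n\le N}\in\mathbb R^{M\times N}$ has independent $\mathcal N(0,1/M)$ entries. The signal is $y=\Phi x$, where $x$ has at most $s$ nonzero entries. Throughout,

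$$s\to\infty,\qquad \ell\triangleq\log(N/s)\to\infty,\qquad \frac{2s\ell}{M}\to F\in(0,\infty).\tag{1}$$

A larger $F$ means fewer measurements. Note that $s=o(M)$ and $\log N=o(M)$. We write "whp" for "with probability tending to 1". The letter $c$ denotes positive constants that may change from line to line. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $P_V$, $P_V^\perp$ are the orthogonal projections on a subspace $V$ and on its complement.

### 2.1. Greedy algorithms

A General MP algorithm selects the atom most correlated with the residual. It then forms any new residual $r$ such that $y-r$ is in the span of the selected atoms [2]. The Exact Recovery Condition [3] and its nestedness properties [1] describe when no wrong atom is selected.

In regime (1), OMP recovers a fixed signal from about $2s\log N$ measurements [4]. With $O(s)$ iterations it recovers all signals under a restricted isometry property [5, 6], hence when $F$ is small enough. Sufficient conditions for other greedy algorithms are compared in [7].

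Negative results exist for particular algorithms, such as OMP stopped after $s$ iterations [8]. There are also barriers for local search [9], for first-order methods [10] and for low-degree tests [11]. Those three concern a signal independent of the dictionary. To our knowledge, no sharp lower bound was known for the uniform performance of the whole greedy class.

### 2.2. $\ell_1$ minimization

**Theorem 1** (Thresholds of $\ell_1$ minimization [12])**.** *Assume (1). If $F<1/e$, then whp every $s$-sparse $x$ minimizes $\|w\|_1$ subject to $\Phi w=\Phi x$. If $F<1$, the same holds whp for any $s$-sparse $x$ fixed in advance.*

This is the recovery form of Theorems 1.4–1.6 of [12], since $\log(N/M)\sim\ell$.

## 3. GAUSSIAN DICTIONARIES AND PLANTED SUPPORTS

Let $\psi(v)=v-1-\log v$, which is nonnegative. For a positive definite $d\times d$ matrix $G$, let

$$\Psi(G)=\operatorname{tr}G-d-\log\det G,$$

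the sum of $\psi$ over its eigenvalues. If $W$ has orthonormal columns, Fischer's determinant inequality gives

$$\Psi(W^TGW)\le\Psi(G).\tag{2}$$

We write $G_\Gamma=\Phi_\Gamma^T\Phi_\Gamma$.

### 3.1. Geometry of the dictionary

The first lemma is standard. Part (c) is a sharp form of Gluskin's inradius estimate [13].

**Lemma 2** (Norms and inradius)**.** *Fix an integer $K\ge1$. Whp all atoms have norm $1+o(1)$, and:*

*(a) $\|\Phi_\Gamma\|\le1+\sqrt{FK}+o(1)$ whenever $|\Gamma|\le Ks$;*

*(b) $\|\Phi v\|\ge c\|v\|$ for every $Ks$-sparse $v$, with $c=c(F,K)$;*

*(c) every $r\in\mathbb R^M$ equals $\Phi w$ for some $w$ with $\|w\|_1\le(1+o(1))\sqrt{s/F}\,\|r\|$.*

*Proof.* The norms concentrate because $\log N=o(M)$. There are $\exp((FK+o(1))M/2)$ supports of size $Ks$. Each satisfies $\|\Phi_\Gamma\|\le1+\sqrt{Ks/M}+\delta$ except with probability $e^{-M\delta^2/2}$ [14, Thm. 9.26]. A union bound gives (a).

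For a unit vector $v$, we have $\Pr(\|\Phi v\|\le2c)\le(2c\sqrt e)^M$. On each support, take a net of the unit sphere with mesh $c/(2+\sqrt{FK})$ and $e^{o(M)}$ points. For small $c$, a union bound and (a) give (b).

For (c), fix $F_1<F$ and a unit vector $r$. The number of atoms with $|\langle r,\varphi_n\rangle|\ge\sqrt{F_1/s}$ is binomial, with mean $se^{(1-F_1/F+o(1))\ell}\gg M$. By Chernoff's bound, whp that number is at least $s$ at every point of a $\delta$-net of the sphere with $(3/\delta)^M$ points. By (a), every unit vector $r$ then has a set $\Gamma$ of size $s$ with
$$\|\Phi_\Gamma^Tr\|\ge\sqrt{F_1}-\delta(2+\sqrt F).$$
Hence $\|\Phi^Tr\|_\infty\ge(1-o(1))\sqrt{F/s}\,\|r\|$ for all $r$, which is (c) by duality. □

**Lemma 3** (Gram matrices)**.** *Assume $s=o(\log N)$ and fix $K$. Whp, $\Psi(G_\Gamma)\le F|\Gamma|/s+o(1)$ for all $|\Gamma|\le Ks$. For one fixed such $\Gamma$, whp $\Psi(G_\Gamma)=o(1)$.*

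*Proof.* Let $d=|\Gamma|$. By Bartlett's decomposition, $\Psi(G_\Gamma)$ is distributed as the sum of independent terms

$$\frac1M\chi^2_{d(d-1)/2}+\sum_{i=0}^{d-1}\psi(\chi^2_{M-i}/M).$$

By Stirling's formula, the density of $\chi^2_{M-i}/M$ at $v$ is at most $\sqrt M\,v^{-i/2-1}e^{-M\psi(v)/2}$. Fix $\varepsilon\in(0,1)$. Since $\psi(v)\ge\frac14\log(1/v)$ for $v\le1/2$, we have
$$\int_0^\infty v^{-i/2-1}e^{-\varepsilon M\psi(v)/2}\,dv\le e^{O(i+1)}.$$
Therefore
$$\mathbb E\,e^{(1-\varepsilon)M\Psi(G_\Gamma)/2}\le e^{O(d^2+d\log M)}=e^{o(M)}.$$
Markov's inequality gives the second claim. The first follows by a union bound over the at most $N^d=\exp((Fd/s+o(1))M/2)$ supports of each size $d$. □

The next inequality is the source of the function $h_\beta$. From now on, $a=1-\beta$.

**Lemma 4** (Two-vector inequality)**.** *Let $p,q$ be linearly independent vectors. Let $V$ be a subspace such that $P_V^\perp q\ne0$ and $P_V^\perp p$ is a multiple of $P_V^\perp q$. Put*
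$$X=\|P_Vq\|^2+\psi(\|P_V^\perp q\|^2)+\|P_Vp\|^2/a.$$
*Then $z\,\Psi(\operatorname{Gram}(p,q))+(1-z)X\ge h_\beta(z)$ for all $z\in(0,1)$.*

*Proof.* Let $p_1,q_1$ be the norms of the components in $V$, and $p_2,q_2$ those of the components in $V^\perp$. Let $\Delta=\det\operatorname{Gram}(p,q)$. We may assume that
$$\Delta\le(p_1q_2+p_2q_1)^2.\tag{3}$$
If $p_2q_2\ge p_1q_1$, this follows from $|\langle p,q\rangle|\ge p_2q_2-p_1q_1$. Otherwise, increase $q_2$ with $q_1^2+q_2^2$ fixed until $p_2q_2=p_1q_1$. This decreases $X=\|q\|^2-1-\log q_2^2+p_1^2/a$, and the right side of (3) becomes $\|p\|^2\|q\|^2\ge\Delta$.

Set $\tau=1-\beta z$, $A=\tau p_1^2/a+zp_2^2$ and $B=q_1^2+azq_2^2/\tau$. By (3) and Cauchy–Schwarz, $\Delta\le AB/z$. The quantity to bound is thus at least
$$A+B+(1-z)\frac{q_2^2}{\tau}-(1+z)-z\log\frac{AB}z-(1-z)\log q_2^2.$$
This equals $z\psi(A/z)+z\psi(B/z)+(1-z)\psi(q_2^2/\tau)+h_\beta(z)$. □

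### 3.2. Hiding atoms in the dictionary

Let $\nu=\lfloor N/s\rfloor$ and cut the first $s\nu$ atoms into $s$ blocks of size $\nu$. A *placement* $\omega$ on $I\subseteq[1,s]$ picks one position in each block of $I$. The next lemma is a truncated second moment bound of the kind used in [15, 16].

Under a law $\mathbb P$, let the atoms in the blocks of $I$ be independent $\mathcal N(0,\mathrm{Id}/M)$ vectors, independent of a side variable $Y$. Under a law $\mathbb Q$, draw $\omega$ uniformly and give $(Y,\Phi_\omega)$ a density $L$ relative to $\mathbb P$. The other atoms of those blocks remain independent Gaussians. For $O\subseteq I$, let $L_O$ be the marginal density of $Y$ and the placed atoms indexed by $O$.

**Lemma 5** (Hiding)**.** *Suppose that, with $\mathbb Q$-probability at least $1-\delta$, we have $L_O\le H\nu^{|O|}$ for all $O\subseteq I$. Then every event $\mathcal E$ determined by $Y$ and the atoms satisfies*
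$$\mathbb Q(\mathcal E)\le\delta+\sqrt{2^sH\,\mathbb P(\mathcal E)}.$$

*Proof.* Let $L'(\omega)$ equal $L(Y,\Phi_\omega)$ if all the stated bounds hold at $\omega$, and $0$ otherwise. Let $Z'$ be its average over $\omega$. Then $\mathbb Q(\mathcal E)\le\delta+\mathbb E_{\mathbb P}[Z'1_{\mathcal E}]$.

If $\omega$ and $\omega'$ agree exactly on $O$, integrating out the atoms they do not share gives
$$\mathbb E_{\mathbb P}[L'(\omega)L'(\omega')]\le\mathbb E_{\mathbb P}\big[L_O^2\,1_{L_O\le H\nu^{|O|}}\big]\le H\nu^{|O|}.$$
At most a fraction $\nu^{-|O|}$ of all pairs agree on $O$. Hence $\mathbb E_{\mathbb P}Z'^2\le2^sH$, and Cauchy–Schwarz concludes. □

We will use Gaussian densities. Suppose that a matrix has $M$ independent $\mathcal N(0,\Sigma'/M)$ rows, where $\Sigma'$ is positive definite, has bounded norm, and has at most three eigenvalues $\lambda_j$ different from 1. Its log-likelihood ratio against the case $\Sigma'=\mathrm{Id}$ is distributed as $\frac12\sum_j((\lambda_j-1)\chi^2_{M,j}-M\log\lambda_j)$. So for each $\varepsilon>0$ there is $c>0$ with

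$$\Pr\big(\log L>\tfrac M2\Psi(\Sigma')+\varepsilon M\big)\le e^{-cM}.\tag{4}$$

### 3.3. The planted model

Fix $u\in(0,1)$ and two plane vectors $p=(p_1,p_2)$ and $q=(q_1,-q_2)$, with $p_1,p_2,q_1,q_2>0$ and $\|q\|=1$. Write $\lambda=\|p\|^2$.

Split $[1,s]$ into a set $U$ of size $\lfloor us\rfloor$ and its complement $R$. Let $e_R,e_U$ be their normalized indicator vectors. Let $\Sigma$ be the $s\times s$ matrix that acts as $\operatorname{Gram}(q,p)$ in the basis $(e_R,e_U)$, and as the identity on the orthogonal complement. Put

$$x_0=\frac{p_2e_R+q_2e_U}{p_1q_2+p_2q_1},\qquad\text{so that}\qquad x_0^T\Sigma x_0=1,\quad\Sigma x_0=q_1e_R+p_1e_U.\tag{5}$$

For a placement $\omega$ on $[1,s]$, let $x^\omega\in\mathbb R^N$ carry the entries of $x_0$ at the positions $\omega$. Under the *planted law* $\mathbb Q$:

- $\omega$ is uniform;
- the rows of $\Phi_\omega$ are independent $\mathcal N(0,\Sigma/M)$ vectors;
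- the other atoms are independent and keep their usual law;
- $y=\Phi x^\omega$.

The next lemma transfers exponentially small probabilities from $\mathbb Q$ to the true law $\mathbb P$ of the dictionary. The transfer principle comes from [17], and the combination of a second moment with concentration from [18].

**Lemma 6** (Transfer)**.** *Assume that*
$$\psi(\lambda)\le Fu\qquad\text{and}\qquad\Psi(\operatorname{Gram}(q,p))\le F.\tag{6}$$
*If an event $\mathcal S$ determined by $\Phi$ satisfies $\mathbb Q(\mathcal S)\le e^{-cM}$ for a fixed $c>0$, then $\mathbb P(\mathcal S)\to0$.*

*Proof.* Let $O\subseteq[1,s]$ contain a fraction $\sigma$ of $R$ and a fraction $\xi$ of $U$. The principal submatrix $\Sigma_O$ satisfies
$$\Psi(\Sigma_O)=\xi(\lambda-1)-\log\big(1+\xi(\lambda-1)-\sigma\xi\langle p,q\rangle^2\big).$$
This function is convex in each variable. By (6), it is at most $F(1-u)\sigma+Fu\xi$ at the four corners of $[0,1]^2$, hence on the whole square. Thus $\frac M2\Psi(\Sigma_O)\le|O|\log\nu+o(M)$.

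Fix a small $\varepsilon>0$. By (4) and a union bound over the $2^s=e^{o(M)}$ sets $O$, Lemma 5 applies with $H=e^{\varepsilon M}$ and $\delta=o(1)$. Let $Z$ be the density of $\Phi$ under $\mathbb Q$ relative to $\mathbb P$. Since $\mathbb Q(Z<1/2)\le1/2$, the lemma gives $\mathbb P(Z\ge1/2)\ge e^{-2\varepsilon M}$.

The entries of $\Phi$ have variance $1/M$. By Gaussian concentration, whp $\Phi$ is therefore within Frobenius distance $3\sqrt\varepsilon$ of a matrix $\Phi'$ with $Z(\Phi')\ge1/2$. Now $Z$ is the average over $\omega$ of
$$(\det\Sigma)^{-M/2}\exp\big(-\tfrac M2\operatorname{tr}(\Phi_\omega(\Sigma^{-1}-\mathrm{Id})\Phi_\omega^T)\big).$$
The matrix $\Sigma^{-1}-\mathrm{Id}$ has bounded norm and rank at most 2. Lemma 2(a) bounds all the norms $\|\Phi_\omega\|$. So each exponent changes by $O(\sqrt\varepsilon M)$ between $\Phi$ and $\Phi'$.

For $\varepsilon$ small enough, whp $Z(\Phi)\ge e^{-cM/2}$. Hence $\mathbb P(\mathcal S)\le o(1)+e^{cM/2}\mathbb Q(\mathcal S)\to0$. □

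## 4. LIMITS OF GREEDY ALGORITHMS

### 4.1. Notions of greed

**Definition 4.1** (Greedy algorithm)**.** *At each iteration, a greedy algorithm chooses a measurable score $f(n,\varphi)$, using only $y$ and the indices and values of the atoms already selected. It selects the unselected index $n$ that maximizes $f(n,\varphi_n)$, the smallest one in case of a tie. It succeeds on $x$ if it selects every index of $\operatorname{supp}(x)$.*

**Definition 4.2** (Exponent)**.** *A greedy algorithm has exponent $\beta$ if it makes at most $T=s(N/s)^{\beta+o(1)}$ selections.*

The algorithm may depend on $M,N,s$, but is fixed before $\Phi$ is drawn. Its computation is unrestricted. Success determines $x$, because almost surely any $M$ atoms are linearly independent and $M\ge2s$.

The definition covers every General MP algorithm whose residual update uses only $y$ and the selected atoms. Repeated selections cause no difficulty: once the best unselected atom is known, so is the best atom overall. Normalized correlations and Orthogonal Least Squares are particular scores. Any of these algorithms has exponent 0 when run for at most $M$ iterations. One iteration of CoSaMP, Subspace Pursuit or Iterative Hard Thresholding can be simulated with $O(s)$ selections.

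A greedy algorithm can be run on any subdictionary, and its runs have a nestedness property. *Deleting atoms that are not among the first $i$ selected leaves the first $i$ iterations unchanged.* This is the only feature of the selection rule that the lower bound uses.

### 4.2. A barrier for the whole class

**Theorem 7** (Greedy barrier)**.** *Assume (1), let $0\le\beta<1$, and consider any greedy algorithm of exponent $\beta$.*

*(i) If $F>F_{\rm str}(\beta)$, then whp there is an $s$-sparse $x$ on which the algorithm misses at least $cs$ atoms of the support.*

*(ii) If $F>F_{\rm wk}(\beta)$, then there is an $s$-sparse $x$, not depending on $\Phi$, on which it whp misses at least $cs$ atoms of the support.*

*Here $c>0$ depends only on $F$ and $\beta$.*

The proof uses the two groups of the planted model. The algorithm may select the atoms of $R$, but it cannot tell them from wrong atoms. Without that knowledge, the atoms of $U$ are too weakly correlated with $y$ to be found.

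*Proof.* Both thresholds are continuous in $\beta$, so we may increase $\beta$ slightly and assume $\beta>0$.

*Step 1: failure in the planted model.* Suppose that
$$\log(1/q_2^2)<F(1-u)\qquad\text{and}\qquad p_1^2<aFu.\tag{7}$$
We claim that for a small fixed $\xi\in(0,1/2)$ and $k=\lceil\xi|U|\rceil$,
$$\mathbb Q(\text{at least }k\text{ positions of }\omega_U\text{ are selected})\le e^{-cM}.\tag{8}$$

Let $J\subset U$ have size $k$. Delete the positions $\omega_{U\setminus J}$ from the dictionary and run the algorithm on the same $y$. Let $\mathcal E_J$ be the event that all of $\omega_J$ is then selected within $T$ iterations. By nestedness, the event in (8) implies $\mathcal E_J$, where $J$ indexes the first $k$ selected positions of $\omega_U$. There are $e^{o(M)}$ sets $J$, so it suffices to bound each $\mathbb Q(\mathcal E_J)$.

Let $\mathbb P_0$ be the law under which $\Phi$ has its usual distribution, $y\sim\mathcal N(0,\mathrm{Id}/M)$, $\omega$ is uniform, and the three are independent. Under $\mathbb P_0$, the run is independent of $\omega_J$. If it selects $T_j$ atoms in block $j$, it selects all of $\omega_J$ with probability $\prod_{j\in J}(T_j/\nu)$. The inequality of arithmetic and geometric means gives
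$$\mathbb P_0(\mathcal E_J)\le\Big(\frac T{k\nu}\Big)^k=e^{-(a+o(1))k\ell}.\tag{9}$$

We compare $\mathbb Q$ with $\mathbb P_0$ by Lemma 5 with $I=R$. The side variable consists of $y$, $\omega_U$ and the undeleted atoms outside the blocks of $R$. For $O\subseteq R$, the density $L_O$ is that of $(y,\Phi_{\omega_{O\cup J}})$. Let $\sigma=|O|/|R|$, and identify $k/|U|$ with $\xi$ at the cost of $o(1)$ errors. By (5), the row covariance of that matrix is $\Sigma'/M$, where $\Sigma'$ acts as
$$\begin{pmatrix}1&q_1\sqrt\sigma&p_1\sqrt\xi\\ q_1\sqrt\sigma&1&\langle p,q\rangle\sqrt{\sigma\xi}\\ p_1\sqrt\xi&\langle p,q\rangle\sqrt{\sigma\xi}&1+\xi(\lambda-1)\end{pmatrix}$$
on the $y$ coordinate and the normalized indicators of $O$ and $J$. It is the identity on the orthogonal complement. (For empty $O$, omit the second row and column.) For a real constant $\kappa$ depending on $p$ and $q$, it follows that
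$$\Psi(\Sigma')=\xi(\lambda-1)-\log\big(1-\sigma q_1^2+\xi(\lambda-1-p_1^2)+\kappa\sigma\xi\big).$$

This function is smooth for $\sigma\in[0,1]$ and small $\xi$. At $\xi=0$ it is at most $\sigma\log(1/q_2^2)$, by convexity. At $\sigma=0$ it is $\xi p_1^2+O(\xi^2)$. Hence
$$\Psi(\Sigma')\le\sigma\log(1/q_2^2)+\xi p_1^2+O(\sigma\xi+\xi^2).$$

Choose $p_1^2/(Fu)<a'<a''<a$. By (7), a small enough $\xi$ makes this bound at most $F(1-u)\sigma+a'Fu\xi$ for all $\sigma$. Thus
$$\tfrac M2\Psi(\Sigma')\le|O|\log\nu+a'k\ell+o(M).$$
Since $k\ell$ is of order $M$, (4) and a union bound over $O$ show that Lemma 5 applies with $H=e^{a''k\ell}$ and $\delta=e^{-cM}$. Together with (9),
$$\mathbb Q(\mathcal E_J)\le e^{-cM}+e^{-(a-a''+o(1))k\ell/2}.$$
This proves (8).

*Step 2: proof of (ii).* Take $p=(\sqrt a,\sqrt\beta)$, $q=(\sqrt\beta,-\sqrt a)$ and $u=1/F_{\rm wk}$. Then $\log(1/q_2^2)=F_{\rm wk}(1-u)$ and $p_1^2=aF_{\rm wk}u$, so (7) holds.

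Here $\Sigma=\mathrm{Id}$. Under $\mathbb Q$, the dictionary therefore has its true law and is independent of $\omega$. The bound (8) holds on average over $\omega$, hence for some fixed $\omega$. Take $x=x^\omega$.

*Step 3: proof of (i).* The function $h_\beta$ has an interior maximizer $z$. Put $t=z/(1-\beta z)$, so that $1+\beta t=1/(1-\beta z)$. The equation $h_\beta'(z)=0$ and the value $h_\beta(z)$ become
$$\log(1/t)=a(1+\beta t),\qquad F_{\rm str}=at+\log(1+\beta t).\tag{10}$$
Take
$$p=(a\sqrt t,\sqrt\beta),\qquad q=\frac{(\sqrt{\beta t},-1)}{\sqrt{1+\beta t}},\qquad u=\frac{at}{F_{\rm str}}.$$
Then $\log(1/q_2^2)=F_{\rm str}(1-u)$ and $p_1^2=aF_{\rm str}u$, so (7) holds.

We now check (6). We have $\lambda=a^2t+\beta$ and $\det\operatorname{Gram}(q,p)=t/(1+\beta t)$. By (10), $\lambda-1-\log t=at$. Therefore
$$\Psi(\operatorname{Gram}(q,p))=at+\log(1+\beta t)=F_{\rm str}<F.$$
Moreover $t\le e^{-a}\le1/(1+a)$, so $\lambda-t=\beta(1-(1+a)t)\ge0$. Hence $\psi(\lambda)\le\lambda-1-\log t=at<Fu$.

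Let $\mathcal S$ be the event that, for every placement $\omega$, the run on $\Phi x^\omega$ selects at least $k$ positions of $\omega_U$. This event depends on $\Phi$ only, and $\mathbb Q(\mathcal S)\le e^{-cM}$ by (8). Lemma 6 gives $\mathbb P(\mathcal S)\to0$. Outside $\mathcal S$, some run misses at least $(u/2-o(1))s$ atoms of its support. □

The estimates are uniform over algorithms with a given $T$. So (i) also holds for randomized algorithms, by conditioning on their random bits.

### 4.3. Matching algorithms

For $\beta=0$, the barrier is reached inside the General MP class. Select the atom most correlated with the residual. If $\Gamma_i$ is the selected set, let $r_i=y-\Phi w_i$, where
$$w_i\in\underset{\operatorname{supp}(w)\subseteq\Gamma_i}{\operatorname{argmin}}\ \|y-\Phi w\|+\mu\|w\|_1.\tag{11}$$
This is fully corrective greedy selection [19] applied to the square-root Lasso [20]. The use of the inradius below to make $\ell_1$ recovery robust follows Wojtaszczyk [21].

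**Theorem 8** (General MP reaches the barrier)**.** *Assume (1). If $F<F_{\rm str}(0)=1/e$, then for a suitable $\mu$, whp algorithm (11) recovers every $s$-sparse $x$ in $O(s)$ iterations. If $F<F_{\rm wk}(0)=1$, the same holds whp for any $s$-sparse $x$ fixed in advance. The implied constant depends only on $F$.*

*Proof.* Choose $F<F_1<F_2<F_3$ below the relevant threshold, and set $\mu=\sqrt{F_1/s}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on these four numbers.

For the analysis, append independent Gaussian atoms to $\Phi$ until the limit in (1) becomes $F_3$. Apply Theorem 1 and Lemma 2(c) to the enlarged dictionary. They give $\|x\|_1\le\|w\|_1+\sqrt{s/F_2}\,\|y-\Phi w\|$ for all $w$. Hence
$$E(w)\triangleq\|y-\Phi w\|+\mu\|w\|_1-\mu\|x\|_1\ge\big(1-\sqrt{F_1/F_2}\big)\|y-\Phi w\|.\tag{12}$$

Consider an iteration $i\le M-s$ at which $U=\operatorname{supp}(x)\setminus\Gamma_i$ is nonempty. Write $r,w,E_i$ for $r_i,w_i,E(w_i)$, and let $\gamma_i=\|\Phi^Tr\|_\infty$. Any $M$ atoms are independent, so $r\ne0$. Optimality in (11) gives $|\langle r,\varphi_n\rangle|\le\mu\|r\|$ on $\Gamma_i$, and $\langle r,\varphi_n\rangle=\mu\|r\|\operatorname{sign}(w_n)$ on $\operatorname{supp}(w)$.

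If $w$ had at least $Ks$ nonzero entries, Lemma 2(a) would give $\sqrt{F_1K}\le1+\sqrt{FK}+o(1)$. This is false for a large constant $K$. So $x-w$ is $(K+1)s$-sparse, and Lemma 2(b) gives $\|x-w\|\lesssim\|r\|$. In particular $\mu\|x-w\|_1\lesssim\|r\|$. With (12),
$$\|x_U\|\lesssim\|r\|,\qquad E_i\asymp\|r\|.\tag{13}$$
The optimality conditions also give
$$\|r\|E_i=\langle r,y\rangle-\mu\|r\|\|x\|_1\le\sum_{n\in U}|x_n|\big(|\langle r,\varphi_n\rangle|-\mu\|r\|\big).\tag{14}$$

We draw two consequences. First, $\|x_U\|_1\lesssim\sqrt s\,\|r\|$, so (14) gives $\gamma_i-\mu\|r\|\gtrsim\mu\|r\|$, and thus $\gamma_i-\mu\|r\|\gtrsim\gamma_i$. The next atom $\varphi$ is therefore new. Giving it a coefficient of magnitude $\eta$ and of the right sign lowers $E$ by at least
$$\eta\Big(\frac{\gamma_i}{\|r\|}-\mu\Big)-\frac{\eta^2\|\varphi\|^2}{2\|r\|}.$$
Optimizing over $\eta$ and using (13),
$$E_i^2-E_{i+1}^2\gtrsim\gamma_i^2.\tag{15}$$

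Second, the terms of (14) with $|x_n|>A\gamma_i$ sum to at most $\|x_U\|^2/A$. For a large constant $A$, this is at most half the left side. Cauchy–Schwarz and Lemma 2(a), applied to the other terms, give
$$E_i^2\lesssim\sum_{n:\,|x_n|\le A\gamma_i}x_n^2.\tag{16}$$

For $j\in\mathbb Z$, consider the iterations with $2^{j-1}<\gamma_i\le2^j$. Apply (16) at the first of them and (15) at all of them. Their number is $\lesssim4^{-j}\sum_{|x_n|\le A2^j}x_n^2$. When we sum over $j$, each nonzero $x_n$ contributes at most $4A^2/3$. So there are $O(s)$ iterations in total.

Since $s=o(M)$, the set $U$ becomes empty within $O(s)$ iterations. Then $x$ is feasible in (11), so $E_i\le0$. By (12) the residual vanishes, and $w_i=x$ by linear independence. □

For $\beta>0$, the extra selections can be used to go below the $\ell_1$ constants. The next algorithm searches the selected atoms for a group that is abnormally dependent on $y$. It then collects the atoms closest to the span of $y$ and that group.

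**Theorem 9** (The whole curve is sharp)**.** *Assume (1), $s=o(\log N)$ and $0<\beta<1$. If $F<F_{\rm str}(\beta)$, some greedy algorithm of exponent $\beta$ whp succeeds on all $s$-sparse $x$. If $F<F_{\rm wk}(\beta)$, some such algorithm succeeds whp on any $s$-sparse $x$ fixed in advance.*

*Proof.* Choose $F'$ strictly between $F$ and the relevant threshold. Let $\theta=F'/s$, and fix an integer $K\ge2+F/(F'-F)$. Define
$$D(\Lambda)=\Psi\big(\operatorname{Gram}(y/\|y\|,\Phi_\Lambda)\big).$$
The algorithm stops once $y$ is in the span of at most $s$ selected atoms. Until then, it repeats the following round, at most $s$ times.

1. Among the sets $\Lambda$ of at most $Ks$ selected atoms, find one that maximizes $D(\Lambda)-\theta|\Lambda|$. Put $V=\operatorname{span}(y,\Phi_\Lambda)$.
2. Select $\lceil N^\beta\rceil+Ks$ new atoms with the score $\|P_V\varphi\|$.

Its exponent is $\beta$, because $\log s=o(\ell)$. Let $S=\operatorname{supp}(x)$. Consider a round in which the unselected part $U$ of $S$ is nonempty. It suffices to show that this round selects an atom of $U$.

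*The set $\Lambda$ is small.* All the values of $D$ under consideration are finite, since any $(K+1)s$ atoms are independent and $U\ne\emptyset$. For $\Lambda'$ disjoint from $\Lambda$, put $H=\Phi_{\Lambda'}^TP_V^\perp\Phi_{\Lambda'}$. The Schur complement formula gives
$$D(\Lambda\cup\Lambda')-D(\Lambda)=\sum_{n\in\Lambda'}(\|\varphi_n\|^2-1)-\log\det H=\|P_V\Phi_{\Lambda'}\|_F^2+\Psi(H).\tag{17}$$
This identity holds for any set $\Lambda$, and its middle expression increases with $V$. Since $\operatorname{span}(y,\Phi_{\Lambda\cap S})\subseteq\operatorname{span}(\Phi_S)$, the maximality of $\Lambda$ and Lemma 3 give
$$\theta|\Lambda\setminus S|\le D(\Lambda)-D(\Lambda\cap S)\le\Psi(G_{S\cup\Lambda})-\Psi(G_S)\le F+\frac Fs|\Lambda\setminus S|+o(1).$$
By the choice of $K$, we get $|S\cup\Lambda|\le Ks$.

*Every atom with $\|P_V\varphi_n\|^2>a\theta$ is selected.* Fix $\Gamma$ of size $d\le Ks=o(\log N)$. Given $\Phi_\Gamma$, the other atoms have squared projection on $\operatorname{span}(\Phi_\Gamma)$ above $a\theta$ independently, each with probability
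$$\Pr(\chi^2_d>a\theta M)\le N^{-aF'/F+o(1)}.$$
Their expected number is $o(N^\beta)$. So there are at most $N^\beta$ of them, except with probability $e^{-N^\beta}$. A union bound covers the $e^{o(\log^2N)}$ sets $\Gamma$. Taking $\Gamma=S\cup\Lambda$ proves the claim, since $V\subseteq\operatorname{span}(\Phi_\Gamma)$.

*Some atom of $U$ has $\|P_V\varphi_n\|^2>a\theta$.* Suppose not. Let $R=S\setminus(U\cup\Lambda)$, and put
$$p=\Phi_Ux_U/\|x_U\|,\qquad q=\Phi_Rx_R/\|x_R\|.$$
If $R$ is empty, then $p\in V$, and we let $q$ be any unit vector orthogonal to $V$. In both cases $P_V^\perp p$ is a multiple of $P_V^\perp q$, because $y\in V$.

By assumption, $\|P_Vp\|^2\le\|P_V\Phi_U\|_F^2\le a\theta|U|$. The set $\Lambda\cup R$ was admissible in step 1. So (17) and (2) give
$$\|P_Vq\|^2+\psi(\|P_V^\perp q\|^2)\le D(\Lambda\cup R)-D(\Lambda)\le\theta|R|.$$
The quantity $X$ of Lemma 4 is thus at most $\theta s=F'$. By (2), $\Psi(\operatorname{Gram}(p,q))\le\Psi(G_S)$. Lemma 4 now yields
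$$h_\beta(z)\le z\,\Psi(G_S)+(1-z)F'\qquad\text{for all }z\in(0,1).$$

In the uniform case, Lemma 3 gives $\Psi(G_S)\le F'$ for all $S$. Then $F_{\rm str}(\beta)\le F'$, a contradiction. For a fixed signal, Lemma 3 gives $\Psi(G_S)=o(1)$. Any fixed $z$ with $h_\beta(z)/(1-z)>F'$ then gives a contradiction. □

## 5. CONCLUSION

On Gaussian dictionaries with $s\to\infty$ and $N/s\to\infty$, the best greedy algorithm with $s(N/s)^{o(1)}$ selections has the Donoho–Tanner constants of $\ell_1$ minimization, for both uniform and fixed-signal recovery. This gives a precise link of the kind sought in [1]. Lowering either constant requires multiplying the number of selections by a positive power of $N/s$.

Even then, for every exponent below 1, uniform recovery needs at least $(2-o(1))\,s\log_2(N/s)$ measurements, although $2s$ measurements determine the signal. That obstruction is unconditional and survives unlimited computation.

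For positive exponents, our matching algorithm uses exhaustive search and is proved only for $s=o(\log N)$. Whether the same curves can be reached for larger $s$, or in polynomial time, remains open.
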